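\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}{Algorithm}
\def\E{\mathbb E}\def\R{\mathbb R}\def\U{\mathbb U}
\def\rd{\,\mathrm d}\def\t{\tau}\def\ep{\varepsilon}\def\wh{\widehat}
\def\cA{\mathcal A}\def\cC{\mathcal C}\def\cF{\mathcal F}\def\cG{\mathcal G}
\def\cJ{\mathcal J}\def\cP{\mathcal P}\def\cR{\mathcal R}\def\cU{\mathcal U}\def\cV{\mathcal V}
\def\bA{\mathbf A}\def\bB{\mathbf B}\def\bC{\mathbf C}\def\bD{\mathbf D}
\def\bQ{\mathbf Q}\def\bR{\mathbf R}\def\bG{\mathbf G}
\def\ev{\mathsf e}\def\sA{\mathsf A}\def\sE{\mathsf E}
\def\fm{\mathfrak m}\def\fG{\mathfrak G}
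\def\la{\langle}\def\ra{\rangle}

\begin{document}

\title{Structure-preserving discretizations of arbitrary order for linear quadratic and smooth mean-field optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every integer $p\ge1$ we construct a temporal discretization of stochastic control problems with controlled diffusion which is again a control problem. For mean-field linear quadratic problems with constant coefficients and the standard definiteness assumptions, it yields a discrete feedback control and two difference Riccati equations. For small steps $\t$, these equations preserve positivity, monotonicity, concavity and positive semi-definite stationary solutions. They converge with order $p$, and the optimal pair converges with strong order $p/2$.

For nonlinear mean-field problems with bounded data and Lipschitz dynamics, we obtain a Runge--Kutta method with finitely many scenarios per step. Its optimal value converges with order $p$ if the value function and the closed-loop coefficients are smooth and the Hamiltonian satisfies a quadratic growth condition at its minimizer. Without mean-field terms, the method is a monotone scheme for the possibly degenerate Hamilton--Jacobi--Bellman equation. Under the same conditions its error on a grid of width $h$ is $O(\t^p+h^2/\t)$. For merely bounded Lipschitz data and a compact control set, it converges to the viscosity solution as $\t+h^2/\t\to0$.
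\end{abstract}

\noindent{\bf Keywords:} Convergence rate, mean-field optimal control, Riccati equation, discrete feedback, monotone scheme, Runge--Kutta method

\medskip
\noindent{\bf AMS subject classification:} 93E20, 49N10, 49M25, 65C30, 65M15

\section{Introduction}

This paper asks how accurately a stochastic optimal control problem in continuous time can be replaced by one in discrete time. Our starting point is the mean-field linear quadratic problem (MF-LQ problem, for short).

There are good reasons to require that the discretization be a control problem in its own right. Its dynamic programming operator is then monotone, which gives stability and is the basis of convergence to viscosity solutions \cite{BS}. In the LQ case it produces a feedback control, and difference Riccati equations that respect the order of symmetric matrices.

For deterministic problems this requirement is compatible with high order \cite{FF,Hager}. For instance, Dieci and Eirola \cite{DE1,DE2} showed that standard integrators applied directly to a Riccati equation can preserve positivity only at order one, whereas Gauss methods applied to the underlying Hamiltonian system preserve positivity and monotonicity at any order. For uncontrolled diffusions, cubature on Wiener space \cite{LV} provides Markov chains of any weak order.

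For controlled diffusions, the known rates stop at order one. Wang \cite{Wang} proposed a Riccati based discrete feedback for MF-LQ problems and proved strong order $1/2$ for the optimal pair; see \cite{PW} for stochastic partial differential equations. Piecewise constant controls approximate the value with order $1/4$ for Lipschitz data, and with order one under smoothness assumptions \cite{JPR}. Mean-field counterparts of these two rates are in \cite{BCLR} and \cite{RSTZ} respectively. The standard monotone semi-Lagrangian schemes for Hamilton--Jacobi--Bellman (HJB, for short) equations have consistency error $O(\t+h^2/\t)$, where $\t$ and $h$ are the temporal and spatial steps \cite{CF,DJ}. Higher order has been pursued by giving up monotonicity \cite{BPR} or by discretizing backward equations \cite{CC,FZZ}.

There are two obstacles. The optimal control is itself a diffusion, so freezing it over each step already costs $\t$. And if one lets the control vary along the paths of a cubature formula, it can anticipate the noise. We show that both obstacles can be removed, at every order.

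Let $W$ be a one-dimensional Brownian motion with augmented natural filtration $\mathbb F=\{\cF_t\}$. For constant matrices $M,\bar M$ and a random vector $x$, write $\mathbf Mx=Mx+\bar M\E x$ and $\wh M=M+\bar M$. Consider
\begin{equation}\label{sde}
\rd x=(\bA x+\bB u)\rd t+(\bC x+\bD u)\rd W,\qquad x(0)=x_0\in\R^n,
\end{equation}
and
\[
\cJ(u)=\E\int_0^T\big(\la\bQ x,x\ra+\la\bR u,u\ra\big)\rd t+\E\la\bG x(T),x(T)\ra .
\]
{\bf Problem (MF-LQ).} Minimize $\cJ$ over the space $L^2_{\mathbb F}(0,T;\R^m)$ of adapted square integrable controls.

\medskip
Our strategy has three steps. Firstly, on each time step we project the state onto the span of the iterated It\^o integrals of size larger than $\t^{p/2}$, and we take the control from the same span. This settles the LQ case. Secondly, for nonlinear problems we evaluate the coefficients at the nodes of a cubature formula, but project them onto adapted processes before integrating them. This removes the anticipation. The variance lost in the projection is restored by independent noise. Thirdly, we prove a discrete It\^o formula whose remainder is controlled for \emph{all} discrete controls. The results are as follows.

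\begin{itemize}
\item For Problem (MF-LQ) under the standard assumption (A) below, we obtain structure-preserving difference Riccati equations of order $p$ and a discrete feedback of strong order $p/2$ (Lemma \ref{structure}, Theorem \ref{mainLQ}). The constants do not depend on $n$ or $m$. No Runge--Kutta method with the same local order uses fewer control vectors per step (Proposition \ref{minimal}).
\item For nonlinear mean-field problems with bounded data and Lipschitz dynamics, we obtain a finite-scenario control problem whose value is accurate to order $p$, under the smoothness and quadratic growth condition (S) of Section \ref{NL} (Theorem \ref{mainNL}). The method uses no derivatives of the data, and its coefficients depend only on $p$ and the dimension of the noise.
\item Without mean-field terms this is a monotone scheme. It converges for bounded Lipschitz data and compact control sets. Under the same smoothness and growth condition, a suitable $\t$ gives the error $O(h^{2p/(p+1)})$ (Theorem \ref{mainHJB}). This is arbitrarily close to the limit $h^2$ for monotone grid schemes.
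\end{itemize}

Several ingredients are classical. We use It\^o--Taylor expansions \cite{KP}, and we obtain cubature formulas from Tchakaloff's theorem as in \cite{LV}. Without noise, our LQ scheme is the continuous Galerkin method \cite{Hulme}, that is, a Gauss method. Galerkin projections onto spaces of adapted processes were used for backward equations in \cite{WZ}. To our knowledge, the Runge--Kutta construction, the discrete It\^o formula and the resulting rates are new.

Section \ref{pre} recalls the solution of Problem (MF-LQ) and defines its discretization. Section \ref{LQ} derives the discrete feedback and its rates. Section \ref{NL} treats nonlinear problems and ends with a second order example with two stages and three scenarios.

\section{Preliminaries}\label{pre}

\subsection{Notations and the solution of Problem (MF-LQ)}

We write $|\cdot|$ for Euclidean and operator norms, and $(\cdot,\cdot)$, $\|\cdot\|$ for the inner product and norm of $L^2_{\mathbb F}$. We set $\mathbf M^\top x=M^\top x+\bar M^\top\E x$. The integer $p\ge1$ is fixed. The mesh is $t_k=k\t$ with $\t=T/N\le1$, and $\ep=\sqrt\t$. Constants $\cC$ are independent of $\t$ and may change from line to line. The weights are symmetric and satisfy

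\medskip\noindent
{\bf (A)} $Q,\wh Q,G,\wh G\ge0$ and $R,\wh R>0$.

\medskip
The Riccati equations of Problem (MF-LQ) are
\begin{equation}\label{Ric}
\begin{aligned}
&P'+PA+A^\top P+C^\top PC+Q-\Theta^\top\Sigma_0\Theta=0,&&P(T)=G,\\
&\Pi'+\Pi\wh A+\wh A^\top\Pi+\wh C^\top P\wh C+\wh Q-\wh\Theta^\top\Sigma_1\wh\Theta=0,&&\Pi(T)=\wh G,
\end{aligned}
\end{equation}
where $\Sigma_0=R+D^\top PD$, $\Sigma_1=\wh R+\wh D^\top P\wh D$ and
\[
\Theta=-\Sigma_0^{-1}(B^\top P+D^\top PC),\qquad
\wh\Theta=-\Sigma_1^{-1}(\wh B^\top\Pi+\wh D^\top P\wh C).
\]
The next result is due to Yong \cite[Sections 3 and 4]{Yong}.

\begin{lemma}\label{yong}
Under {\rm(A)}, equations \eqref{Ric} have unique solutions $P,\Pi\ge0$. The problem started from $\xi\in\R^n$ at time $t$ has the value $\la\Pi(t)\xi,\xi\ra$ and a unique optimal pair, for which $u^*=\Theta(x^*-\E x^*)+\wh\Theta\E x^*$. The processes
\[
y=P(x^*-\E x^*)+\Pi\E x^*,\qquad z=P(\bC x^*+\bD u^*),\qquad q=\bA^\top y+\bC^\top z+\bQ x^*
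\]
satisfy
\begin{equation}\label{MP}
\rd y=-q\rd t+z\rd W,\qquad y(T)=\bG x^*(T),\qquad \bR u^*+\bB^\top y+\bD^\top z=0 .
\end{equation}
\end{lemma}

\subsection{Iterated It\^o integrals}

Here and in Section \ref{NL}, $W=(W^1,\dots,W^d)$ may have any dimension. Put $W^0(t)=t$ and $J_ag=\int_0^\cdot g\rd W^a$. For words $w$ in the letters $0,\dots,d$, define processes on $[0,1]$ by
\[
I_\emptyset=1,\qquad I_{wa}=J_aI_w .
\]
The weight $|w|$ counts each letter $0$ twice and every other letter once. Let $\cA_r$ be the span of the $I_w$ with $|w|\le r$.

\begin{lemma}\label{words}
{\rm(i)} The product $I_wI_{w'}$ is a linear combination of iterated integrals of weight $|w|+|w'|$.

{\rm(ii)} The $I_w$ are linearly independent in $L^2_{\mathbb F}(0,1)$.

{\rm(iii)} If $w$ has $j$ nonzero letters, then $I_w(t)$ lies in the $j$th Wiener chaos. In particular, $\E I_w=I_w$ if $j=0$, and $\E I_w=0$ otherwise.
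\end{lemma}

\begin{proof}
Assertion (i) follows by induction from
\[
I_{wa}I_{w'a'}=J_a(I_wI_{w'a'})+J_{a'}(I_{wa}I_{w'})+\mathbf 1_{\{a=a'\ne0\}}J_0(I_wI_{w'}).
\]
Suppose that $\sum c_wI_w=0$. Then $c_\emptyset=0$, and uniqueness of the It\^o decomposition gives $\sum_wc_{wa}I_w=0$ for each $a$. Induction on the length proves (ii). Finally, $J_0$ preserves the order of a chaos and every other $J_a$ raises it by one.
\end{proof}

We set $\cP=\cA_{p-1}$ and let $\pi$ be the orthogonal projection of $L^2_{\mathbb F}(0,1)$ onto $\cP$. For $d=1$ and $p=1,2,3,4,\dots$, the dimension of $\cP$ is $1,2,4,7,\dots$, a Fibonacci number minus one.

\subsection{Temporal discretization of Problem (MF-LQ)}

Let $d=1$. For $t\in[t_k,t_{k+1}]$, let $I^k_w(t)$ be the iterated integral of the Brownian motion $W_k(r)=\ep^{-1}(W(t_k+\t r)-W(t_k))$ at $r=(t-t_k)/\t$. Let $\U_\t$ be the closed subspace of $L^2_{\mathbb F}(0,T)$ consisting of the processes
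\[
\sum_{|w|<p}\xi_{k,w}I_w^k(t),\qquad t\in[t_k,t_{k+1}),
\]
with square integrable $\cF_{t_k}$-measurable coefficients $\xi_{k,w}$. We use the same symbol for vector valued processes.

Let $\pi_\t$ be the orthogonal projection onto $\U_\t$. It acts separately on each step. By independence, it acts on $\xi I^k_w$ as $\pi$ acts on $I_w$, for every word $w$ and every $\cF_{t_k}$-measurable $\xi$. The operator $\E$ is self-adjoint and preserves $\U_\t$. Hence $\pi_\t$ commutes with $\E$, and so with $\bA,\dots,\bR$.

For $u\in\U_\t$, the discrete state equation is
\begin{equation}\label{dsde}
\rd x=(\bA X+\bB u)\rd t+(\bC X+\bD u)\rd W,\qquad X=\pi_\t x,\qquad x(0)=x_0,
\end{equation}
and the discrete cost is
\[
\cJ_\t(u)=(\bQ X,X)+(\bR u,u)+\E\la\bG x(T),x(T)\ra .
\]
{\bf Problem (MF-LQ)$_\t$.} Minimize $\cJ_\t$ over $\U_\t$ subject to \eqref{dsde}.

\medskip
Call a matrix \emph{$\t$-admissible} if it has no eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge0$ and $\t|\lambda|\ge1$. Every matrix is $\t$-admissible for small $\t$. A Hurwitz matrix is $\t$-admissible for all $\t$.

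\begin{lemma}\label{wellposed}
If $A$ and $\wh A$ are $\t$-admissible, then \eqref{dsde} has a unique square integrable solution.
\end{lemma}

\begin{proof}
After rescaling, the $k$th step is the linear system
\begin{equation}\label{stageLQ}
X=x(t_k)+\t\,\pi J_0(\bA X+\bB u)+\ep\,\pi J_1(\bC X+\bD u)
\end{equation}
for the coefficients of $X$. Decompose $\cP$ according to the order of the chaos. The operator $\pi J_0$ preserves this order and $\pi J_1$ raises it. Thus the system is block triangular. After separating means from centered parts, its diagonal blocks are restrictions of $I-\t\pi J_0\otimes A$ and $I-\t\pi J_0\otimes\wh A$.

For $g\in\cP$ we have $\|\pi J_0g\|\le\|g\|$ and $(\pi J_0g,g)=\frac12\E|J_0g(1)|^2\ge0$. So every eigenvalue $\nu$ of $\pi J_0$ satisfies $|\nu|\le1$ and $\operatorname{Re}\nu\ge0$. Admissibility excludes $\t\nu\lambda=1$, and the blocks are invertible.
\end{proof}

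\section{Rates of the discretization for Problem (MF-LQ)}\label{LQ}

In this section (A) holds and $A,\wh A$ are $\t$-admissible. We first solve the discrete problem. For $S,\wh S\ge0$ put
\[
\Phi_{S,\wh S}(x)=\E\la S(x-\E x),x-\E x\ra+\la\wh S\E x,\E x\ra .
\]
Consider \eqref{dsde} on $[0,\t]$ with $x(0)=\xi\in\R^n$ and $u=\sum_{|w|<p}u_wI^0_w$, where $u_w\in\R^m$. Define a symmetric matrix $\wh\cR(S,\wh S)$ by
\begin{equation}\label{onestep}
\la\wh\cR(S,\wh S)\xi,\xi\ra=\min_{(u_w)}\Big\{\E\int_0^\t\big(\la\bQ X,X\ra+\la\bR u,u\ra\big)\rd t+\Phi_{S,\wh S}(x(\t))\Big\}.
\end{equation}
This is a strictly convex quadratic minimization in $m\dim\cP$ variables. So $\wh\cR$ is a Schur complement, and the minimizer is linear in $\xi$. Let $\cR(S)$ be the matrix obtained in the same way when all barred coefficients are zero and $\wh S=S$. The difference Riccati equations are
\begin{equation}\label{DRic}
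P_k=\cR(P_{k+1}),\qquad \Pi_k=\wh\cR(P_{k+1},\Pi_{k+1}),\qquad P_N=G,\quad\Pi_N=\wh G .
\end{equation}
We write the minimizers of these two problems as $u_w=\Theta_{k,w}\xi$ and $u_w=\wh\Theta_{k,w}\xi$.

\begin{lemma}\label{DP}
Problem {\rm(MF-LQ)}$_\t$, started at $t_l$ from a square integrable $\cF_{t_l}$-measurable $\xi$, has the value $\Phi_{P_l,\Pi_l}(\xi)$. Its optimal pair is unique, and on $[t_k,t_{k+1})$
\begin{equation}\label{feedback}
u_\t^*(t)=\sum_{|w|<p}I^k_w(t)\Big[\Theta_{k,w}\big(x^*_\t(t_k)-\E x^*_\t(t_k)\big)+\wh\Theta_{k,w}\E x^*_\t(t_k)\Big].
\end{equation}
\end{lemma}

\begin{proof}
By backward induction it suffices to treat the $k$th step, with a random initial value $\xi$ and terminal cost $\Phi_{S,\wh S}$. Split $\xi$ and the coefficients of $u$ into centered parts and means, so that $\xi=\xi^\circ+\E\xi$ and $u=u^\circ+u^1$. Let $x^1$ solve \eqref{dsde} with data $(\E\xi,u^1)$. It is a functional of $W_k$ alone. Let $x^\circ$ solve the equation without barred coefficients, with data $(\xi^\circ,u^\circ)$.

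The processes $x^\circ$, $\pi_\t x^\circ$ and $u^\circ$ are linear in centered variables which are independent of $W_k$. Their conditional expectations given $W_k$ therefore vanish. It follows that $x=x^\circ+x^1$, and that the cost is the sum of the costs of the two parts.

The minimal cost of the second part is $\la\wh\cR(S,\wh S)\E\xi,\E\xi\ra$. Conditioning on $\cF_{t_k}$ shows that the cost of the first part is at least $\E\la\cR(S)\xi^\circ,\xi^\circ\ra$. Equality holds exactly for the linear minimizer, whose coefficients are indeed centered.
\end{proof}

The next lemma describes the structure that \eqref{DRic} inherits from \eqref{Ric}.

\begin{lemma}\label{structure}
{\rm(i)} The map $(S,\wh S)\mapsto(\cR(S),\wh\cR(S,\wh S))$ takes positive semi-definite pairs to positive semi-definite pairs. It is nondecreasing and concave for the order of symmetric matrices.

{\rm(ii)} Let constant matrices $P,\Pi\ge0$ solve the differential equations in \eqref{Ric}. If $A+B\Theta$ and $\wh A+\wh B\wh\Theta$ are $\t$-admissible, then $\cR(P)=P$ and $\wh\cR(P,\Pi)=\Pi$.
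\end{lemma}

\begin{proof}
The expression minimized in \eqref{onestep} is nonnegative, and it is affine and nondecreasing in $(S,\wh S)$. This proves (i).

For (ii), put $b=\bA X+\bB u$, $\sigma=\bC X+\bD u$ and $\mathbf Px=P(x-\E x)+\Pi\E x$. By It\^o's formula,
\[
\Phi_{P,\Pi}(x(\t))-\Phi_{P,\Pi}(\xi)=2(x,\mathbf Pb)+(P\sigma,\sigma)=2(X,\mathbf Pb)+(P\sigma,\sigma),
\]
because $\mathbf Pb\in\U_\t$. Completing the square with the stationary equations, we find that the expression in \eqref{onestep} equals
\[
\la\Pi\xi,\xi\ra+\big\|\Sigma_0^{1/2}\big(u-\E u-\Theta(X-\E X)\big)\big\|^2+\big\|\Sigma_1^{1/2}\big(\E u-\wh\Theta\E X\big)\big\|^2 .
\]
Both squares vanish for $u=\Theta(X-\E X)+\wh\Theta\E X\in\U_\t$. Such a control exists by Lemma \ref{wellposed} applied to the closed-loop coefficients. Hence $\wh\cR(P,\Pi)=\Pi$. The case without barred coefficients gives $\cR(P)=P$.
\end{proof}

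We turn to the error. In the next two lemmas both problems start from $\xi\in\R^n$ at time $t_l$, norms are taken over $(t_l,T)$, and
\[
\eta=(T-t_l)^{1/2}\t^{p/2}|\xi| .
\]
All constants depend only on $p$, $T$, and the operator norms of the coefficients, the weights, $R^{-1}$ and $\wh R^{-1}$.

\begin{lemma}\label{approx}
For $\psi=x^*,u^*,q$ we have $\|\psi-\pi_\t\psi\|\le\cC\eta$.
\end{lemma}

\begin{proof}
Comparison with the zero control bounds $P$ and $\Pi$. Since $\Sigma_0\ge R$ and $\Sigma_1\ge\wh R$, equations \eqref{Ric} then bound their derivatives of each order. So $Z=(x^*-\E x^*,\E x^*)$ solves $\rd Z=M_0Z\rd t+M_1Z\rd W$ with smooth deterministic $M_0,M_1$, and $\E|Z(t)|^2\le\cC|\xi|^2$.

Each $\psi$ has the form $KZ$ with a smooth deterministic matrix $K$, and
\[
\rd(KZ)=(K'+KM_0)Z\rd t+KM_1Z\rd W .
\]
Both integrands have this form again. Iterating on $[t_k,t_{k+1}]$, we get
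\[
\psi(t)=\sum_{|w|<p}\ep^{|w|}K_w(t_k)Z(t_k)I^k_w(t)+r(t),
\]
where $r$ is a finite sum of iterated integrals of weight $p$ or $p+1$ with integrands $K_wZ$. The It\^o isometry and the Cauchy--Schwarz inequality give $\E|r(t)|^2\le\cC\t^p|\xi|^2$. The first term belongs to $\U_\t$.
\end{proof}

\begin{lemma}\label{identity}
Let $u\in\U_\t$, let $(x,X)$ solve \eqref{dsde}, and put $e=x-x^*$. For small $\t$,
\begin{equation}\label{stab}
\Big(\E\sup_t|e(t)|^2\Big)^{1/2}+\|X-x^*\|+\|x-X\|\le\cC\big(\|u-u^*\|+\eta\big).
\end{equation}
Moreover,
\begin{equation}\label{id}
\begin{aligned}
\cJ_\t(u)-\la\Pi(t_l)\xi,\xi\ra={}&(\bQ(X-x^*),X-x^*)+(\bR(u-u^*),u-u^*)\\
&+\E\la\bG e(T),e(T)\ra-2(q-\pi_\t q,x-X).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
We have $X-x^*=\pi_\t e-(x^*-\pi_\t x^*)$, and $\pi_\t$ is a contraction on each step. Let $a_k=\E\sup_{t\le t_k}|e(t)|^2$. Subtracting \eqref{sde} from \eqref{dsde} and using Doob's inequality, we obtain
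\[
a_k\le\cC\t\sum_{j=l+1}^ka_j+\cC\big(\|u-u^*\|^2+\eta^2\big).
\]
For $\cC\t\le1/2$, the discrete Gronwall inequality bounds $a_N$. The other two bounds in \eqref{stab} follow.

Next apply It\^o's formula to $\la y,x\ra$. By \eqref{MP},
\[
\E\la\bG x^*(T),x(T)\ra-\la\Pi(t_l)\xi,\xi\ra=(q-\bQ x^*,X)-(\bR u^*,u)-(q,x).
\]
Expand the three quadratic terms in \eqref{id}, and use this identity together with $\cJ(u^*)=\la\Pi(t_l)\xi,\xi\ra$. Their sum is $\cJ_\t(u)-\la\Pi(t_l)\xi,\xi\ra+2(q,x-X)$. Since $x-X$ is orthogonal to $\pi_\t q$, this is \eqref{id}.
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{mainLQ}
Let {\rm(A)} hold and let $p\ge1$. There exist $\t_0,\cC>0$ such that for $\t\le\t_0$ the solutions of \eqref{DRic} and the feedback \eqref{feedback} satisfy
\begin{gather}
|P_l-P(t_l)|+|\Pi_l-\Pi(t_l)|\le\cC(T-t_l)\t^p,\qquad l=0,\dots,N,\label{r1}\\
\E\sup_{t\le T}|x^*_\t(t)-x^*(t)|^2+\E\int_0^T|u_\t^*-u^*|^2\rd t\le\cC\t^p|x_0|^2,\label{r2}\\
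0\le\cJ(u^*_\t)-\cJ(u^*)\le\cC\t^p|x_0|^2.\label{r3}
\end{gather}
The constants depend only on $p$, $T$ and the operator norms of the data and of $R^{-1},\wh R^{-1}$.
\end{theorem}

\begin{proof}
By Lemma \ref{DP}, the discrete value at $(t_l,\xi)$ is $\la\Pi_l\xi,\xi\ra$. Take $u=\pi_\t u^*$ in \eqref{id}. Lemma \ref{approx} and \eqref{stab} give
\[
\la(\Pi_l-\Pi(t_l))\xi,\xi\ra\le\cC\eta^2 .
\]
Now take $u=u^*_\t$. By (A), we have $\bQ,\bG\ge0$ and $\bR\ge\lambda I$ for some $\lambda>0$. Hence
\[
\la(\Pi_l-\Pi(t_l))\xi,\xi\ra\ge\lambda\|u^*_\t-u^*\|^2-\cC\eta\big(\|u_\t^*-u^*\|+\eta\big)\ge\frac\lambda2\|u^*_\t-u^*\|^2-\cC\eta^2 .
\]
The two inequalities prove \eqref{r1} for $\Pi$ and show that $\|u^*_\t-u^*\|\le\cC\eta$. With \eqref{stab} this gives \eqref{r2}.

Setting the barred coefficients to zero does not change $P$ or $P_l$, and makes $\Pi=P$ and $\Pi_l=P_l$. This proves \eqref{r1} for $P$. Finally, $\cJ$ is a continuous quadratic functional with minimizer $u^*$, so $\cJ(u)-\cJ(u^*)\le\cC\|u-u^*\|^2$. This gives \eqref{r3}.
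\end{proof}

\begin{algo}[Order $p$ solution of Problem (MF-LQ)]\leavevmode
\begin{enumerate}
\item For $k=N-1,\dots,0$, compute $P_k,\Pi_k,\Theta_{k,w},\wh\Theta_{k,w}$ from \eqref{onestep} and \eqref{DRic}.
\item For $k=0,\dots,N-1$, compute $\E x^*_\t(t_{k+1})$ as the mean of one step started from $\E x^*_\t(t_k)$ with $u_w=\wh\Theta_{k,w}\E x^*_\t(t_k)$.
\item Compute the control from \eqref{feedback}, and the state from \eqref{stageLQ} and \eqref{dsde}.
\end{enumerate}
\end{algo}

Steps 1 and 2 need only linear algebra and second moments of iterated integrals. No conditional expectation has to be simulated.

\begin{remark}
The use of the noise within a step cannot be avoided. Write $\rd u^*=\beta\rd t+\varsigma\rd W$. Suppose that $u(t)$ is $\cF_{t_k}$-measurable on $[t_k,t_{k+1})$, as in \cite{Wang}. Then
\[
\|u-u^*\|^2\ge\sum_k\int_{t_k}^{t_{k+1}}\E\big|u^*(t)-\E[u^*(t)|\cF_{t_k}]\big|^2\rd t=\frac\t2\big(\|\varsigma\|^2+o(1)\big).
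\]
Unless $\varsigma=0$, such controls cannot exceed strong order $1/2$, or order one in the cost.
\end{remark}

\section{Rates of Runge--Kutta discretizations for nonlinear problems}\label{NL}

Let $\mu_t$ denote the law of $x(t)$, and let $v=(v^0,\dots,v^d)$ collect the drift $v^0$ and the columns of the diffusion coefficient.

\medskip\noindent
{\bf Problem (MF).} Over progressively measurable $U$-valued controls, minimize
\[
\E\int_0^Tf(t,x,\mu_t,u)\rd t+\cG(\mu_T),\qquad\text{where}\quad\rd x=\sum_{a=0}^dv^a(t,x,\mu_t,u)\rd W^a,\quad x(0)=x_0 .
\]
{\bf (N)} $U$ is a Polish space. The functions $v,f,\cG$ are bounded and Borel. The function $v$ is Lipschitz in $(x,\mu)$, uniformly in $(t,u)$, for the $2$-Wasserstein distance.

\medskip
A Runge--Kutta method with $s$ stages consists of nodes $c_i\in[0,1]$, weights $\gamma_i>0$ with sum one, matrices $\sA^a\in\R^{s\times s}$ and random vectors $\zeta^a\in\R^s$, for $a=0,\dots,d$. For a stage vector $z=(z_i)$ put $[z]=\sum_i\gamma_iz_i$. Set $\ep_0=\t$, and $\ep_a=\ep$ for $a\ge1$. Given $x_k$ and stage controls $u_1,\dots,u_s\in U$, one step is
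\begin{equation}\label{RK}
\begin{gathered}
X_i=x_k+\sum_{a,j}\ep_a\sA^a_{ij}v^a_j,\qquad v_i=v(t_k+\t c_i,X_i,\mu_i,u_i),\\
x_{k+1}=x_k+\sum_{a,j}\ep_a\zeta^a_jv^a_j .
\end{gathered}
\end{equation}
Here $\mu_i$ is the $\gamma$-weighted average of the laws of those $X_j$ for which $c_j=c_i$. Each step uses a new independent copy of $\zeta$, and the stage controls are measurable functions of the earlier copies. Under (N), for small $\t$, the equation for $X$ is a contraction in $L^2$, uniformly in the controls.

\medskip\noindent
{\bf Problem (MF)$_\t$.} Subject to \eqref{RK}, minimize
\[
\cJ_\t(u)=\t\sum_{k=0}^{N-1}\E[f(t_k+\t c,X,\mu,u)]+\cG(\operatorname{Law}x_N).
\]

\subsection{Construction of the method}

We use Tchakaloff's theorem in the following form \cite{BT}. If $Z$ is an integrable random vector and $\Omega_0$ has probability one, then $\E Z$ is a convex combination of finitely many values $Z(\omega)$ with $\omega\in\Omega_0$.

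Put $L=(2p+1)(p+1)$. Take a Gauss quadrature on $[0,1]$ which is exact to degree $L$. At each of its nodes $c$, apply Tchakaloff's theorem to $(I_w(c))_{|w|\le L}$. Here $\Omega_0$ is a set on which all identities of Lemma \ref{words}(i) hold. Multiplying the two families of weights, we obtain points $(c_i,\omega_i)$ with weights $\gamma_i>0$.

Define the evaluation map by $(\ev g)_i=g(c_i,\omega_i)$. It is linear and multiplicative on $\bigcup_r\cA_r$. For a random stage vector $z$, let $(\sE z)_i$ be the $\gamma$-weighted average of the $\E z_j$ with $c_j=c_i$. By construction,
\begin{equation}\label{cub}
\sE\,\ev g=\ev\,\E g,\qquad\E[\ev g]=\E\int_0^1g\rd t\qquad(g\in\cA_L).
\end{equation}
These identities also hold if $g$ has random coefficients independent of $W$; the map $\ev$ then acts only on the $I_w$.

By \eqref{cub}, $\ev$ is an isometry of $\cP$ into $\R^s$ with the inner product $[zz']$. Let $\ev^*:\R^s\to\cP$ be its adjoint. Then $z^\perp=z-\ev\ev^*z$ is the component of $z$ orthogonal to $\ev\cP$. Let $\chi^a_i$ be independent symmetric signs, independent of $W$. Define
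\begin{equation}\label{tableau}
\sA^a=\ev\,\pi J_a\ev^*,\qquad
\sum_i\tilde\zeta^a_iz_i=(J_a\ev^*z)(1)+\mathbf 1_{\{a\ne0\}}\sum_i\sqrt{\gamma_i}\,\chi^a_iz_i^\perp .
\end{equation}
By Tchakaloff's theorem again, choose $\zeta$ with finitely many values and the same moments as $\tilde\zeta$ up to degree $2p+1$. This completes the definition of the method. The It\^o isometry gives, for $a,a'\ge1$,
\begin{equation}\label{moments}
\E\zeta^0_i=\gamma_i,\qquad\E\zeta_i^a=0,\qquad\E\zeta^a_i\zeta^{a'}_j=\gamma_i\mathbf 1_{\{i=j,\,a=a'\}} .
\end{equation}
The signs are needed for the last identity. Without them, stage controls that oscillate in $i$ could cancel part of the noise.

\subsection{A discrete It\^o formula}

From now on, \emph{smooth} means bounded, with bounded continuous derivatives up to order $2p+2$. Let $\kappa$ be a smooth map from $[0,T]\times\R^n$ into a separable Hilbert space. Let $\cU$ be a smooth real function on a neighborhood of the closed convex hull of its range. We consider
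\begin{equation}\label{V}
\cV(t,\mu)=\cU(\fm),\qquad\fm=\int\kappa(t,x)\,\mu(\mathrm dx).
\end{equation}
The choice $\kappa=V$, $\cU=\mathrm{id}$ gives $\int V(t,x)\mu(\mathrm dx)$. Taking for $\kappa(t,x)$ the pair of $t$ and the Dirac mass at $x$ gives the functions of $(t,\mu)$ that are smooth in a Sobolev space of sufficiently negative order. Put
\[
\Psi(t,\fm,x,v)=\cU'(\fm)\Big(\partial_t\kappa+D\kappa\,v^0+\frac12\sum_{a\ge1}D^2\kappa(v^a,v^a)\Big)(t,x).
\]
Along an It\^o process with coefficients $v$, It\^o's formula reads $\frac{\mathrm d}{\mathrm dt}\cV(t,\mu_t)=\E\Psi$.

We study a single step and shift time so that $t_k=0$. Its initial value $x$ and a bounded stage vector $v$ are measurable for a $\sigma$-field $\cF_0$ independent of $W,\chi,\zeta$. In this subsection $v$ is arbitrary, and $X$ and $x_{k+1}$ are defined from it by the two linear formulas in \eqref{RK}. Set
\[
\bar v=\ev^*v,\qquad\tilde x=x+\sum_a\ep_aJ_a\bar v^a,\qquad\bar X=\pi\tilde x .
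\]
Then $X=\ev\bar X$.

We need a notation for expansions in $\ep$. Let $\Lambda=\sum_{|w|\le p+1}\sup_{t\le1}|I_w(t)|$. It has moments of all orders and is independent of $\cF_0$.
\begin{itemize}
\item A process $y$ on $[0,1]$ is \emph{tame} if $|y|\le\cC\Lambda^\cC$.
\item We write $y=O(\delta)$ if $|y|\le\cC\Lambda^\cC Z$ for an $\cF_0$-measurable $Z$ with $\E Z^2\le\delta^2$.
\item A process is \emph{graded} if it equals $\sum_{|w|<p}\ep^{|w|}\xi_wI_w$ with $\cF_0$-measurable $|\xi_w|\le\cC$.
\item For $\delta\ge\ep^p$, we write $y\in\fG(\delta)$ if $y$ is tame and $y=g+O(\delta)$ with $g$ graded.
\end{itemize}
For $\cF_0$-measurable stage vectors we use the same terms, with $1$ in place of $\Lambda$ and $\ev g$ in place of $g$. In every statement below, the constants in the conclusion depend only on those in the hypothesis, on the method, and on the bounds of the smooth functions involved. The product of an $O(\delta)$ and an $O(\delta')$ term has expectation at most $\cC\delta\delta'$ in absolute value.

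\begin{lemma}\label{calculus}
Let $\delta\ge\ep^p$ and $\rho=\ep\delta+\ep^p$.

{\rm(i)} The class $\fG(\delta)$ is stable under sums, products and $\E$.

{\rm(ii)} Let $y-x\in\fG(\delta)$ and let $(y-x)/\ep$ be tame. If $F$ and its derivatives up to order $p$ are bounded and continuous, then $F(\t t,\E\kappa(\t t,y),y)\in\fG(\delta)$.

Both assertions hold for stage vectors, with $c$ and $\sE$ in place of $t$ and $\E$.

{\rm(iii)} Let $v\in\fG(\delta)$. Then $\bar v\in\fG(\delta)$, $v^\perp=O(\delta)$ and $\tilde x-\bar X=O(\rho)$. Each of $\tilde x-x$, $\bar X-x$ and $X-x$ lies in $\fG(\rho)$ and is tame after division by $\ep$.
\end{lemma}

\begin{proof}
By Lemma \ref{words}(i), the product of two graded processes is a graded process plus $\ep^p$ times a tame one. A tame multiple of an $O(\delta)$ term is $O(\delta)$. The operator $\E$ preserves graded processes by Lemma \ref{words}(iii), and it preserves tame and $O(\delta)$ terms. This proves (i).

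For (ii), note that $\t t=\ep^2I_0\in\fG(\ep^p)$. Expand $\kappa$ at $(0,x)$, and then $F$ at $(0,\E\kappa(0,x),x)$, to degree $p-1$. All increments are $\ep$ times a tame process, so the remainders are $O(\ep^p)$. The Taylor polynomials lie in $\fG(\delta)$ by (i). The same proofs apply to stage vectors, because $\ev$ is multiplicative and \eqref{cub} holds.

For (iii), let $v=\ev g+O(\delta)$ with $g$ graded. Since $\ev^*\ev g=g$, the coefficients of $\bar v-g$ are $O(\delta)$, and so is $v^\perp$. We have $\ep_aJ_a(\ep^{|w|}I_w)=\ep^{|wa|}I_{wa}$. Hence $\tilde x-x$ is the sum of a graded process and an element of $\cA_{p+1}$ whose coefficients are $O(\rho)$. The projection $\pi$ fixes the first summand and is a fixed linear map on $\cA_{p+1}$. The claims follow; tameness after division by $\ep$ holds because $v$ is bounded.
\end{proof}

The next lemma is the key step. What matters is that the term $\delta^2$ in its remainder carries a factor $\ep$.

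\begin{lemma}\label{ito}
Let $v\in\fG(\delta)$ with $\delta\ge\ep^p$, and put $\fm=\sE\kappa(\t c,X)$. Then
\[
\Delta:=\cV(\t,\operatorname{Law}x_{k+1})-\cV(0,\operatorname{Law}x)-\t\,\E[\Psi(\t c,\fm,X,v)]
\]
satisfies $|\Delta|\le\cC\t\,\delta\,(\ep\delta+\ep^p)$.
\end{lemma}

\begin{proof}
Let $\rho=\ep\delta+\ep^p$. Each of $\rho^2$, $\ep\delta^2$ and $\ep^{2p}$ is at most $2\delta\rho$. For numbers, we write $\alpha\approx\beta$ if $|\alpha-\beta|\le\cC\delta\rho$. Put $\fm_0=\E\kappa(0,x)$ and
\[
K(y)=\E\int_0^1\Psi\big(\t t,\E\kappa(\t t,y),y,\bar v\big)\rd t .
\]
By It\^o's formula,
\begin{equation}\label{s0}
\cV(\t,\operatorname{Law}\tilde x(1))-\cV(0,\operatorname{Law}x)=\t K(\tilde x).
\end{equation}
We compare the two sides with their discrete counterparts in four steps.

\medskip\noindent{\bf (1)} We show that $K(\tilde x)\approx K(\bar X)$. Since $\tilde x-\bar X=O(\rho)$, Taylor's formula gives
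\[
K(\tilde x)-K(\bar X)\approx\E\int_0^1\la\psi,\tilde x-\bar X\ra\rd t,\qquad\psi=\Psi_x+D\kappa(\t t,\bar X)^*\,\E\Psi_\fm .
\]
Here the derivatives of $\Psi$ are evaluated along $(\bar X,\bar v)$. They are polynomials in $\bar v$ whose coefficients are covered by Lemma \ref{calculus}(ii). So $\psi\in\fG(\delta)$. The process $\tilde x-\pi\tilde x$ is orthogonal to every graded process. Hence the integral is at most $\cC\delta\rho$ in absolute value.

\medskip\noindent{\bf (2)} We show that $K(\bar X)\approx\E[\Psi(\t c,\fm,X,\ev\bar v)]$. Write $\bar X=x+\ep Y$, where $Y\in\cP$ has bounded coefficients. For $0\le\theta\le\ep$ let
\begin{align*}
k_1(\theta)&=\E\int_0^1\Psi\big(\theta^2t,\E\kappa(\theta^2t,x+\theta Y),x+\theta Y,\bar v\big)\rd t,\\
k_2(\theta)&=\E\big[\Psi\big(\theta^2c,\sE\kappa(\theta^2c,x+\theta\ev Y),x+\theta\ev Y,\ev\bar v\big)\big].
\end{align*}
Both functions have bounded derivatives up to order $2p$.

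Consider a derivative of order less than $2p$ of the first integrand at $\theta=0$. It is a sum of terms formed by products and expectations. Each term contains $\cF_0$-measurable coefficients, at most $2p-1$ factors $t$ or $Y$, and at most two factors $\bar v$. All these products lie in $\cA_L$. By \eqref{cub}, the corresponding derivative of the second integrand is its image under $\ev$, and the two have the same mean. Thus $|k_1(\ep)-k_2(\ep)|\le\cC\ep^{2p}$.

\medskip\noindent{\bf (3)} Let $\Gamma_0=\cU'(\fm_0)D^2\kappa(0,x)$ and $\Xi=\frac12\sum_{a\ge1}\E[\Gamma_0(v^{a\perp},v^{a\perp})]$. We show that
\[
\E[\Psi(\t c,\fm,X,v)]\approx\E[\Psi(\t c,\fm,X,\ev\bar v)]+\Xi .
\]
Put $\Gamma=\cU'(\fm)D^2\kappa(\t c,X)$ and $\ell=\cU'(\fm)D\kappa(\t c,X)$. By Lemma \ref{calculus}, both lie in $\fG(\rho)$. Also $|\Gamma-\Gamma_0|\le\cC\ep$. Since $\Psi$ is quadratic in $v$, the difference of its two values is exactly
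\[
\ell\,v^{0\perp}+\sum_{a\ge1}\Gamma(\ev\bar v^a,v^{a\perp})+\frac12\sum_{a\ge1}\Gamma(v^{a\perp},v^{a\perp}).
\]
The mean of the last term differs from $\Xi$ by at most $\cC\ep\delta^2$. With $g$ as in the proof of Lemma \ref{calculus}(iii),
\[
\Gamma\,\ev\bar v^a=\Gamma\,\ev g^a+\Gamma_0\,\ev(\bar v^a-g^a)+O(\ep\delta).
\]
The first summand lies in $\fG(\rho)$, and the second lies in $\ev\cP$. So both $\ell$ and $\Gamma\ev\bar v^a$ are within $O(\rho)$ of $\ev\cP$. The vector $v^\perp$ is $O(\delta)$ and is orthogonal to $\ev\cP$. Hence the means of the first two terms are at most $\cC\delta\rho$ in absolute value.

\medskip\noindent{\bf (4)} We show that $\t^{-1}\big(\cV(\t,\operatorname{Law}x_{k+1})-\cV(\t,\operatorname{Law}\tilde x(1))\big)\approx\Xi$. Expand $\kappa(\t,\cdot)$ at $x$ to degree $2p+1$. This shows that replacing $\zeta$ by $\tilde\zeta$ changes $\E\kappa(\t,x_{k+1})$ by at most $\cC\t\ep^{2p}$. After this replacement,
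\[
x_{k+1}=\tilde x(1)+\ep r,\qquad r=\sum_{a\ge1}\sum_i\sqrt{\gamma_i}\,\chi_i^av_i^{a\perp}.
\]
Given $\cF_0$ and $W$, the vector $r$ is centered, with covariance $\sum_{a\ge1}[v^{a\perp}(v^{a\perp})^\top]$. Moreover $|r|\le\cC|v^\perp|\le\cC$, and $(\tilde x-x)/\ep$ is tame. Taylor's formula gives
\[
\Big|\E\kappa(\t,x_{k+1})-\E\kappa(\t,\tilde x(1))-\frac\t2\sum_{a\ge1}\E\big[D^2\kappa(0,x)(v^{a\perp},v^{a\perp})\big]\Big|\le\cC\t\ep\delta^2 .
\]
On the segment joining the first two expectations, $\cU'$ differs from $\cU'(\fm_0)$ by at most $\cC\ep$. The claim follows.

\medskip
Combining \eqref{s0} with the four steps, we see that $\Xi$ cancels and $\Delta/\t\approx0$.
\end{proof}

\subsection{Convergence rates}

The following assumption says that the dynamic programming equation has a smooth solution with a nondegenerate minimizer.

\medskip\noindent
{\bf (S)} There are a function $\cV$ of the form \eqref{V} with $\cV(T,\cdot)=\cG$, a Borel feedback $\alpha(t,x,\mu)\in U$, a smooth function $v_*$ and a constant $\lambda>0$ with the following properties. For all $t,x,\mu$, and with $\fm$ as in \eqref{V},
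\[
v(t,x,\mu,\alpha(t,x,\mu))=v_*(t,\fm,x).
\]
The function $H(t,x,\mu,u)=\Psi(t,\fm,x,v(t,x,\mu,u))+f(t,x,\mu,u)$ satisfies
\begin{gather}
\int H(t,x,\mu,\alpha(t,x,\mu))\,\mu(\mathrm dx)=0,\label{HJB}\\
H(t,x,\mu,u)-H(t,x,\mu,\alpha(t,x,\mu))\ge\lambda\,|v(t,x,\mu,u)-v_*(t,\fm,x)|^2\qquad(u\in U).\label{growth}
\end{gather}

Under (S), the closed-loop equation has Lipschitz coefficients, and It\^o's formula shows that $\alpha$ is optimal. The value of Problem (MF) is $V_0=\cV(0,\operatorname{Law}x_0)$. No ellipticity is assumed.

\begin{theorem}\label{mainNL}
Let {\rm(N)} and {\rm(S)} hold. For small $\t$, the method constructed above satisfies
\[
\big|\inf_u\cJ_\t(u)-V_0\big|\le\cC\t^p .
\]
Moreover, for a discrete control $u$, let $\delta_k^2=\E\big[|v-v_*(t_k+\t c,\fm,X)|^2\big]$, where $\fm=\sE\kappa(t_k+\t c,X)$ and all stage vectors belong to the $k$th step. Then
\[
\frac\lambda2\,\t\sum_{k=0}^{N-1}\delta_k^2\le\cJ_\t(u)-\inf\cJ_\t+\cC\t^p .
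\]
\end{theorem}

\begin{proof}
Fix a discrete control and a step $k$. We claim that $v\in\fG(\delta_k+\ep^j)$ for $j=0,\dots,p$, with constants independent of the control. For $j=0$ this holds because $v$ is bounded. Suppose that it holds for some $j<p$. By Lemma \ref{calculus}(iii) and (ii),
\[
v_*(t_k+\t c,\fm,X)\in\fG(\ep\delta_k+\ep^{j+1}).
\]
The vector $v$ differs from this by $O(\delta_k)$, which proves the claim for $j+1$.

We may therefore apply Lemma \ref{ito} with $\delta=\delta_k+\ep^p$. For small $\t$, Young's inequality gives
\[
|\Delta|\le\cC\t(\delta_k+\ep^p)(\ep\delta_k+\ep^p)\le\frac\lambda2\t\delta_k^2+\cC\t^{p+1}.
\]
By the definition of $\Delta$,
\begin{align*}
D_k&:=\cV(t_{k+1},\operatorname{Law}x_{k+1})-\cV(t_k,\operatorname{Law}x_k)+\t\E[f(t_k+\t c,X,\mu,u)]\\
&\phantom{:}=\t\E[H(t_k+\t c,X,\mu,u)]+\Delta .
\end{align*}
Replace each $u_i$ by $\alpha(t_k+\t c_i,X_i,\mu_i)$, keeping $X$ and $\mu$ fixed. Then $\E[H]$ vanishes, by \eqref{HJB} at each time node and the definition of $\mu_i$. So \eqref{growth} gives $\E[H]\ge\lambda\delta_k^2$ for the original controls. Hence
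\begin{equation}\label{lower}
D_k\ge\frac\lambda2\t\delta_k^2-\cC\t^{p+1}\qquad\text{for all stage controls.}
\end{equation}

Conversely, solve the stage equation with $v_*$ in place of $v$. This is again a contraction. Put $u_i=\alpha(t_k+\t c_i,X_i,\mu_i)$. Then \eqref{RK} holds, $\delta_k=0$ and $\E[H]=0$. Hence
\begin{equation}\label{upper}
D_k\le\cC\t^{p+1}\qquad\text{for these stage controls.}
\end{equation}
Since $\sum_kD_k=\cJ_\t(u)-V_0$, both assertions follow by summation.
\end{proof}

Suppose now that $v$ and $f$ do not depend on $\mu$, and that $\cG(\mu)=\int\varphi\rd\mu$. Write $b=v^0$ and $\sigma=(v^1,\dots,v^d)$. The HJB equation is
\begin{equation}\label{hjb}
\partial_tV+\inf_{u\in U}\Big\{\la b,DV\ra+\frac12\operatorname{tr}(\sigma\sigma^\top D^2V)+f\Big\}=0,\qquad V(T,\cdot)=\varphi .
\end{equation}
Start \eqref{RK} from $x_k=x$ and define
\[
\mathcal S_k\psi(x)=\inf_{u\in U^s}\Big\{\t[f(t_k+\t c,X,u)]+\E\psi(x_{k+1})\Big\}.
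\]
The expectation is a finite sum with positive weights. Let $\mathcal I_h$ be multilinear interpolation on $h\mathbb Z^n$. The fully discrete scheme is
\begin{equation}\label{SL}
V^h_N=\varphi,\qquad V_k^h=\mathcal S_k(\mathcal I_hV^h_{k+1})\qquad\text{on }h\mathbb Z^n .
\end{equation}
It is monotone and commutes with the addition of constants. Hence it is nonexpansive in the maximum norm.

\begin{theorem}\label{mainHJB}
Let $U$ be compact. Let $b,\sigma,f,\varphi$ be bounded and continuous, and Lipschitz in $(t,x)$ uniformly in $u$. Let $V$ be the bounded viscosity solution of \eqref{hjb}.

{\rm(i)} If $\t+h^2/\t\to0$, then the solution of \eqref{SL} converges to $V$ locally uniformly.

{\rm(ii)} Suppose that {\rm(S)} holds with $\kappa=V$ and $\cU=\mathrm{id}$, and that $\alpha$ and $v_*$ depend only on $(t,x)$. Then, for small $\t$,
\[
\max_k\sup_{x\in h\mathbb Z^n}|V^h_k(x)-V(t_k,x)|\le\cC\Big(\t^p+\frac{h^2}\t\Big).
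\]
If $\t$ is of order $h^{2/(p+1)}$, the error is at most $\cC h^{2p/(p+1)}$.
\end{theorem}

\begin{proof}
(ii) Apply \eqref{lower} and \eqref{upper} with a deterministic $x_k$. They give
\[
|\mathcal S_kV(t_{k+1},\cdot)-V(t_k,\cdot)|\le\cC\t^{p+1}.
\]
Also $|\mathcal I_hV-V|\le\cC h^2$. By nonexpansiveness, the errors of the $N$ steps add up.

(i) Under our assumptions, the comparison principle holds for bounded semicontinuous sub- and supersolutions of \eqref{hjb}; see, e.g., \cite{BJ}. By the theorem of Barles and Souganidis \cite{BS}, a monotone scheme then converges if it is bounded and consistent and its relaxed limits take the terminal value $\varphi$. We check these three conditions.

Clearly $|V^h_k|\le\sup|\varphi|+T\sup|f|$. Next let $\psi(t,x)$ have bounded derivatives of all orders, and let $H^\psi(u)$ be the expression in braces in \eqref{hjb} for $\psi$ at $(t_k,x)$. Uniformly in the controls, $|X_i-x|+|x_{k+1}-x|\le\cC\ep$. By Taylor's formula and \eqref{moments},
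\[
\t[f]+\E\,\mathcal I_h\psi(t_{k+1},x_{k+1})=\psi(t_k,x)+\t\partial_t\psi(t_k,x)+\t\sum_i\gamma_iH^\psi(u_i)+r,
\]
where $|r|\le\cC(\t^{3/2}+h^2)$. The weights are positive and sum to one, so the infimum of the sum over $U^s$ is $\inf_UH^\psi$. This is consistency.

Finally, let $\varphi_\theta$ be a mollification with $|\varphi_\theta-\varphi|\le\theta$. Consistency and nonexpansiveness give $|V_k^h-\varphi_\theta|\le\theta+\cC_\theta(T-t_k)$. Since $\theta$ is arbitrary, both relaxed limits equal $\varphi$ at time $T$.
\end{proof}

\begin{remark}
(1) For uniformly parabolic equations, \eqref{growth} follows from smoothness of the minimized Hamiltonian. Let $d=n$, and let $\sigma$ be symmetric and uniformly positive definite. Put $a=(b,\sigma^2/2)$ and $F(t,x,q)=\min_u\{\la a,q\ra+f\}$. Suppose that $V$ and $F$ have bounded derivatives of all orders, the latter for bounded $q$. Take $q=(DV,D^2V)$ and $q'=q-\theta(a-F_q)$. The inequality $\la a,q'\ra+f\ge F(q')$ gives
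\[
\la a,q\ra+f-F(q)\ge(\theta-\cC\theta^2)\,|a-F_q|^2 .
\]
Choose $\theta$ small. Then $a=F_q$ at every minimizer. The matrix square root is smooth and Lipschitz on the relevant set, so the hypothesis of Theorem \ref{mainHJB}(ii) holds.

(2) The exponent $2p/(p+1)$ tends to the best possible value. Take $n=1$, $\sigma=f=0$, $b=h/(2T)$ and $\varphi(x)=x(x-h)/(1+x^2)$. These data are smooth uniformly in $h\le1$. We have $\varphi\ge0$ on the grid, but $V(0,0)\le-h^2/5$. A monotone scheme that reads $\varphi$ only on the grid and preserves the zero solution therefore has an error of at least $h^2/5$.

(3) We claim no rate without (S). The number of stages grows quickly with $p$, and in the nonlinear case we have not tried to minimize it.
\end{remark}

For LQ problems the minimal number of stages can be found exactly.

\begin{proposition}\label{minimal}
Let $d=1$. Consider Runge--Kutta methods whose one-step value has error $O(\t^{p+1})$ for every LQ problem that satisfies {\rm(A)} and has no mean-field terms. The smallest possible number of stages is $\dim\cP$.
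\end{proposition}

\begin{proof}
Take the uncontrolled system $x_\emptyset=1$, $\rd x_{wa}=x_w\rd W^a$, $x_{wa}(0)=0$, indexed by the words of weight less than $p$. Its solution is $x_w=I_w$. Its stage values are $X_w=\ep^{|w|}Y_w$, where $Y_\emptyset=(1,\dots,1)$ and $Y_{wa}=\sA^aY_w$. For $G=0$, the one-step error is
\[
\t\sum_{w,w'}Q_{ww'}\ep^{|w|+|w'|}\Big([Y_wY_{w'}]-\E\int_0^1I_wI_{w'}\rd t\Big).
\]
Positive semi-definite matrices $Q$ span the symmetric matrices, and $|w|+|w'|<2p$. So every bracket vanishes. By Lemma \ref{words}(ii), the vectors $Y_w\in\R^s$ are linearly independent. Hence $s\ge\dim\cP$.

Conversely, take $s=\dim\cP$ and equal weights. In \eqref{tableau}, let $\ev$ be any isometry of $\cP$ onto $\R^s$ with $\ev1=(1,\dots,1)$, and let $\zeta=\tilde\zeta$. For the problems considered, \eqref{RK} is then \eqref{dsde} in other coordinates. Estimate \eqref{r1} with $l=N-1$ gives the one-step error.
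\end{proof}

We conclude with a small method of order two.

\begin{example}
Let $d=1$ and $p=2$, with no mean-field terms. Then $\cP=\operatorname{span}\{1,W\}$. Take two stages, with $c_\pm=\gamma_\pm=1/2$ and $(\ev W)_\pm=\pm1/\sqrt2$. For a stage vector $z$, put $z_0=(z_++z_-)/2$ and $z_1=(z_+-z_-)/\sqrt2$, so that $\ev^*z=z_0+z_1W$ and $z^\perp=0$. We have
\[
\pi J_01=\tfrac12,\qquad\pi J_0W=\tfrac13W,\qquad\pi J_11=W,\qquad\pi J_1W=0.
\]
Let $\xi$ take the values $0,\sqrt3,-\sqrt3$ with probabilities $\frac23,\frac16,\frac16$. The method is
\begin{align*}
X_\pm&=x_k+\frac\t2b_0\pm\frac1{\sqrt2}\Big(\sqrt\t\,\sigma_0+\frac\t3b_1\Big),\qquad(b_\pm,\sigma_\pm)=(b,\sigma)\Big(t_k+\frac\t2,X_\pm,u_\pm\Big),\\
x_{k+1}&=x_k+\t b_0+\Big(\sqrt\t\,\sigma_0+\frac\t2b_1\Big)\xi+\frac{\sqrt\t}2\,\sigma_1(\xi^2-1),
\end{align*}
with running cost $\t(f_++f_-)/2$.

Theorem \ref{mainHJB} holds for this method with $p=2$. Indeed, \eqref{moments} holds, and $\ev$ is multiplicative on polynomials in $(t,W)$ and isometric on $\cP$. Only two points in the proof of Lemma \ref{ito} use more, and we check them for deterministic $x$ and $v$. Note that $v\in\fG(\delta)$ implies $|v_1|\le\cC\min(1,\ep+\delta)$.

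In step (2), the two-point rule integrates $t^jW^l$ exactly when $2j+l\le3$. Consider a term of order $\theta^r$ with $i\le2$ factors $v_1$. It satisfies $2j+l\le r+i$. So the error is at most
\[
\cC\big(\ep^2|v_1|^2+\ep^3|v_1|+\ep^4\big)\le\cC\delta\rho.
\]
In step (4), we have replaced $\int_0^1W\rd t$ by its conditional mean $W(1)/2$, at a cost of $\cC\ep^4|v_1|^2$. We have also replaced $W(1)$ by $\xi$, which has the same first five moments. In the Taylor term of degree $r\le5$, a power $\xi^l$ with $l\ge6$ requires $r\ge3$ and at least $6-r$ factors $\sigma_1$. So the error is at most $\cC\sum_{r=3}^6\ep^r|v_1|^{6-r}\le\cC\t\delta\rho$.

As an illustration, take $\rd x=(x+u)\rd W$ with cost $\E\int_0^Tu^2\rd t+G\,\E x(T)^2$. The Riccati equation is $-P'=F(P)$ with $F(P)=P/(1+P)$. The one-step cost is
\[
\t\big(u_0^2+\tfrac12u_1^2\big)+P_{k+1}\big(x^2+\t\sigma_0^2+\tfrac\t2\sigma_1^2\big),\qquad\sigma_0=x+u_0,\quad\sigma_1=\sqrt\t\,\sigma_0+u_1 .
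\]
Minimizing first over $u_1$ and then over $u_0$ gives
\[
P_k=P_{k+1}+\t F\Big(P_{k+1}+\frac\t2F(P_{k+1})\Big).
\]
This is the explicit midpoint rule, whereas the difference Riccati equation of \cite{Wang} reduces here to Euler's rule.
\end{example}

\end{document}
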